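# How many copies do exact marginals need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wilming's proof of the exact catalytic entropy conjecture rests on the following fact: if $\rho'$ has larger entropy than $\rho$ and no smaller rank, then some power $\rho^{\otimes n}$ majorizes a state whose one-body marginals all equal $\rho'$. We study the least such $n$, and its analogue for $k$-body marginals, as the entropy gap $\delta$ closes. We fix $\rho$ and let $\rho'$ approach a full-rank state $\omega$ with the same entropy as $\rho$. Suppose that the variances of surprisal of $\rho$ and $\omega$ are positive and different. Then one-body marginals need $\Theta(1/\delta)$ copies. For non-lattice $\omega$, the constant is the relative entropy of two Gaussians plus an arithmetic term. For each fixed $k\ge3$, $k$-body marginals need $\Theta(1/\delta^2)$ copies. The constant is given by a moment problem, which we solve asymptotically in $k$. Two-body marginals need $\Theta(1/\delta)$ copies if the variance increases and $\Theta(1/\delta^2)$ if it decreases.

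## 1 Introduction and results

The main lemma of Ref. [1] concerns density matrices $\rho,\rho'$ on $\mathbb C^d$ that are not unitarily equivalent. It states that some $\rho^{\otimes n}$ majorizes a state with all one-body marginals equal to $\rho'$ if and only if

$$\delta:=H(\rho')-H(\rho)>0\quad\text{and}\quad \operatorname{rank}\rho\le\operatorname{rank}\rho'.$$

Here $H$ is the von Neumann entropy, and we use natural logarithms. We ask how small $n$ can be, and what it costs to prescribe larger marginals.

**Definition.** An integer $n\ge k$ is *$k$-feasible* if $\rho^{\otimes n}$ majorizes a state whose $k$-body marginals all equal $\rho'^{\otimes k}$. The least $k$-feasible integer is denoted by $N_k$.

Throughout, we fix $\rho$ and a **full-rank state $\omega$ with $H(\omega)=H(\rho)$ that is not unitarily equivalent to $\rho$**. This forces $d\ge3$. All asymptotic statements about $N_k$ refer to $\rho'\to\omega$ with $\delta>0$ and $k$ fixed. In this regime, tracking the constants in Ref. [1] gives $N_1=O(\delta^{-2}\ln(1/\delta))$.

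Let $V(\rho)=\operatorname{Tr}[\rho\ln^2\rho]-H(\rho)^2$ be the variance of surprisal, and put

$$\sigma=\sqrt{V(\rho)},\qquad \tau=\sqrt{V(\omega)}>0 .$$

For a state with positive variance, the logarithms of the ratios of its non-zero eigenvalues generate a subgroup of $\mathbb R$. If this group is $a\mathbb Z$ with $a>0$, we call $a$ the *span* of the state. Otherwise the group is dense, the state is *non-lattice*, and we set $a=0$. At a given entropy, all but countably many spectra are non-lattice. Define

$$D_0=\frac12\Big(\frac{\sigma^2}{\tau^2}-1-\ln\frac{\sigma^2}{\tau^2}\Big),\qquad 
\kappa(a)=\ln\frac{a}{e^a-1}+\frac{ae^a}{e^a-1}-1,\qquad \kappa(0)=0 .$$

**Theorem 1 (one-body marginals).**

(a) *If $\sigma>0$, $\rho$ has span $a\geq 0$ and $\omega$ is non-lattice, then $\delta N_1\to D_0+\kappa(a)$.*

(b) *If $\sigma>0$, then $D_0\le\liminf\delta N_1\le\limsup\delta N_1<\infty$ for every $\omega$.*

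(c) *If $\sigma=0$, then $N_1\sim\frac1{2\delta}\ln\frac1\delta$.*

The number $D_0$ is the relative entropy between centred Gaussians of variances $\sigma^2$ and $\tau^2$. The term $\kappa$ makes the constant discontinuous in $\rho$. For example, the spectrum $(\frac23,\frac16,\frac16)$ pays $\kappa(\ln4)\approx0.076$, while non-lattice spectra arbitrarily close to it pay nothing.

For larger marginals, let $G$ be a standard Gaussian variable and write $f^*(z)=\inf_{y\ge z}f(y)$, which may be $-\infty$. Let $\mu_k$ be the infimum of all $\mu\ge0$ such that

$$\mathbb E f(\tau G)\ \ge\ \mathbb E f^*(\sigma G-\mu)\quad\text{for every real polynomial $f$ of degree at most $k$.}\tag{1}$$

The numbers $\mu_k$ depend only on $\sigma$ and $\tau$, and are non-decreasing in $k$.

**Theorem 2 ($k$-body marginals).** *Let $\sigma>0$ and $k\ge2$. Then $\mu_k<\infty$ and*

$$\delta^2N_k\to\mu_k^2 .$$

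*We have $\mu_k>0$ if $k\ge3$ and $\sigma\ne\tau$, and also if $k=2$ and $\sigma>\tau$. If $\sigma<\tau$, then $N_2=\Theta(1/\delta)$.*

The orders of growth are therefore as follows.

| | $N_1$ | $N_2$ | $N_k$, $k\ge3$ |
|---|---|---|---|
| $0<\sigma<\tau$ | $\delta^{-1}$ | $\delta^{-1}$ | $\delta^{-2}$ |
| $\sigma>\tau$ | $\delta^{-1}$ | $\delta^{-2}$ | $\delta^{-2}$ |

The mechanism is that, on the scale $\sqrt n$, majorization can only move the total surprisal upwards, while $k$-body marginals fix its first $k$ moments. Rare upward jumps raise the variance almost for free. They cannot lower it, and the third moment detects them.

**Theorem 3 (large $k$).** *Let $\sigma>0$. Then*

$$\lim_{k\to\infty}\frac{\mu_k}{\sqrt{2k}}=
\begin{cases}\tau-\sigma,&\sigma\le\tau,\\[1mm]
\displaystyle\max_{t\ge0}\Big[\sigma\sqrt{t+\tfrac12(1+e^{-2t})}-\tau\cosh t\Big],&\sigma\ge\tau.\end{cases}$$

For $0<\sigma<\tau$ the cost is thus $2k(\tau-\sigma)^2/\delta^2$ copies to leading order, where $\delta\to0$ is taken before $k\to\infty$. All three theorems also hold for probability vectors.

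## 2 Resource theories and earlier work

Approximate conversion to the full product $\rho'^{\otimes n}$ has been analysed to second order [2, 3]. Such conversions underlie the estimates of order $\delta^{-2}$ for the number of copies inside a correlated catalyst [4, 5]. The catalyst of Ref. [1] has dimension $nd^n$, so Theorem 1 gives exact catalysts of log-dimension $O(1/\delta)$ when $\sigma>0$.

In the other direction, Ref. [6] bounds the log-dimension of a catalyst from below by $\Omega(\delta^{-1/8})$ when the variance decreases. This implies the same bound for $N_1$, and we know of no stronger earlier bound on $N_1$. Our lower bounds concern the number of copies and do not apply to arbitrary catalysts.

The closest recent work is Ref. [7], on entanglement conversion without communication. There, requiring only approximately correct one-body marginals removes a variance constraint on the conversion rate, while a lattice constraint survives. Its correlated states confine the surprisal to a narrow window, an idea related to Lemma 7 below. That work determines first-order rates and does not give the thresholds $N_k$.

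Our proof also has a consequence for work extraction. Let $\omega$ be the Gibbs state of a Hamiltonian $\mathsf H$ at inverse temperature $\beta>0$, and let $\mathsf H_n$ be the sum of $n$ copies of $\mathsf H$. Alicki and Fannes [8] showed that unitaries can bring the energy per copy of $\rho^{\otimes n}$ down to that of $\omega$ as $n\to\infty$. Under the assumptions of Theorem 1(a), Proposition 6 and Eq. (4) give the total shortfall:

$$\min_U\operatorname{Tr}[U\rho^{\otimes n}U^\dagger\mathsf H_n]-n\operatorname{Tr}[\omega\mathsf H]\ \longrightarrow\ \frac{D_0+\kappa(a)}{\beta}.$$

Several tools are borrowed. Using convexity to turn approximate marginals into exact ones is the idea of Ref. [1]; we apply it in dual form and on finer scales. Precise asymptotics of sorted product distributions, of the kind in Section 4.2, appear in source coding [9] and in the study of finite heat baths [10]. The classical moment problem was applied to $k$-wise independence in Ref. [11].

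## 3 Open problems

If $\sigma=\tau$ and both states are non-lattice, Theorem 1 gives only $N_1=o(1/\delta)$. We expect higher cumulants of the surprisal to decide the true order. We have also not determined the constant in $N_1$ for lattice $\omega$ when $\sigma>0$, or the constant in $N_2$ for $\sigma<\tau$. Finally, it would be interesting to find the growth rate of $N_k$ in $k$ at a fixed gap $\delta$.

## 4 The proofs

### 4.1 Preliminaries

Let $p$ and $q$ be the ordered spectra of $\rho$ and $\rho'$, and write $\omega$ also for the ordered spectrum of $\omega$. Let $\mathcal P_n$ be the compact convex set of distributions on $\{1,\dots,d\}^n$ that are majorized by $p^{\otimes n}$. For a probability vector $r$, put $S_r(x)=-\ln r^{\otimes n}(x)$. We write $D$ for the relative entropy.

For a string with type (empirical distribution) $t$, define

$$W=\sqrt n\,(t-q)\in\mathcal E:=\Big\{w\in\mathbb R^d:\sum_iw_i=0\Big\}.$$

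Dephasing in the product eigenbasis of $\rho'$ and randomly permuting the sites preserve both conditions in the definition of feasibility. For a permutation-invariant distribution, the $k$-site marginal and the moments of the type up to degree $k$ determine each other, through factorial moments. Hence:

**(F)** $n\ge k$ is $k$-feasible if and only if some $P\in\mathcal P_n$ gives $W$ the same moments up to degree $k$ as $q^{\otimes n}$ does.

We use typicality in the following form [4, Lemma 4].

**(T)** If $H(r)>H(p)$, there are $P_n\in\mathcal P_n$ with $\|P_n-r^{\otimes n}\|_1\to0$. In particular, the type converges to $r$ in probability under $P_n$.

By Lemma 1 of Ref. [1], no $n$ is 1-feasible for the target $\omega$. By compactness, $N_k\ge N_1\to\infty$. We may therefore argue along sequences of pairs $(n,q)$ with $n\to\infty$ and $q\to\omega$, and we suppress the sequence index. Estimates are meant for all sufficiently late terms. The letter $K$ denotes constants independent of $n$ and $q$.

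On $\mathcal E$ define

$$\ell(w)=-\sum_iw_i\ln q_i,\qquad \ell_\omega(w)=-\sum_iw_i\ln\omega_i,\qquad \mathcal E_0=\ker\ell_\omega .$$

Then $\ell(W)=(S_q-nH(q))/\sqrt n$, and $\ell_\omega$ is the derivative of $H$ at $\omega$. The vector $b\in\mathcal E$ with $b_i=\omega_i(-\ln\omega_i-H(\omega))/\tau^2$ satisfies $\ell_\omega(b)=1$. Under $q^{\otimes n}$, the central limit theorem gives

$$W\to\tau G\,b+W_0\quad\text{in distribution and in all moments},\tag{2}$$

where $W_0$ is a non-degenerate centred Gaussian vector in $\mathcal E_0$, independent of $G$.

### 4.2 One-body marginals

Write $r_j^\downarrow$ for the $j$-th largest entry of $r^{\otimes n}$, and put $u_j=(\ln j-nH(r))/\sqrt n$. Let $\phi_v$ be the centred Gaussian density of variance $v^2$. See Ref. [12] for the Berry–Esseen and local limit theorems.

**Lemma 4.** *Let $r=p$ with $\sigma>0$, or let $r$ range over a small neighbourhood of $\omega$. For all real $s$ and all $j$ with $r_j^\downarrow>0$,*

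$$\#\{x:S_r(x)\le s\}\le \frac{Ke^s}{\sqrt n},\qquad -K(1+u_j^2)\le\ln\big(\sqrt n\,j\,r_j^\downarrow\big)\le K .$$

*Proof.* Under $r^{\otimes n}$, the Berry–Esseen theorem gives constants $K,L$ such that

$$\Pr[s-1<S_r\le s]\le \frac K{\sqrt n},\qquad \Pr[0\le S_r-nH(r)\le L]\ge\frac1{\sqrt n}.\tag{3}$$

These bounds also hold uniformly for the tilted vectors $r_\beta\propto r^\beta$ with $\beta$ near $1$. The cardinality in the lemma equals $e^s\,\mathbb E[e^{S_r-s};S_r\le s]$, so the first claim follows by summing a geometric series. Taking $s=-\ln r_j^\downarrow$ gives the upper bound in the second claim.

For the lower bound, fix a small $\eta>0$. If $|u_j|>\eta\sqrt n$, use $r_j^\downarrow\ge e^{-Kn}$. Otherwise, since $\partial_\beta H(r_\beta)=-V(r_\beta)/\beta$, there is $\beta$ near $1$ with

$$nH(r_\beta)=\ln(j\sqrt n),\qquad nD(r_\beta\|r)=O\big(n(\beta-1)^2\big)=O(1+u_j^2).$$

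By (3), at least $e^{nH(r_\beta)}/\sqrt n=j$ strings satisfy $0\le S_{r_\beta}-nH(r_\beta)\le L$. Moreover,

$$S_{r_\beta}-nH(r_\beta)=\beta\big(S_r-nH(r_\beta)-nD(r_\beta\|r)\big).$$

Hence $-\ln r_j^\downarrow\le\ln(j\sqrt n)+nD(r_\beta\|r)+L/\beta$. ∎

**Lemma 5.** *Let $r=p$ or $r\to\omega$, and suppose that the limiting vector is non-lattice with variance of surprisal $v^2>0$. If $u_j\to u$, then $\sqrt n\,j\,r_j^\downarrow\to\phi_v(u)$.*

*Proof.* Put $s=-\ln r_j^\downarrow$. By Lemma 4, $(s-nH(r))/\sqrt n\to u$. We claim that the measures $\nu_n=\sqrt n\Pr[S_r-s\in\cdot\,]$ converge vaguely to $\phi_v(u)$ times Lebesgue measure.

For fixed $r$ this is the non-lattice local limit theorem, and its usual proof allows $r$ to vary. Indeed, the characteristic function $\chi_r$ of the centred one-letter surprisal satisfies $\chi_r(\theta/\sqrt n)^n\to e^{-v^2\theta^2/2}$. On each compact interval it eventually satisfies $|\chi_r(\theta)|\le e^{-c\theta^2}$ for some $c>0$. Fourier inversion and dominated convergence give $\int g\,d\nu_n\to\phi_v(u)\int g$ for every continuous integrable $g$ with compactly supported Fourier transform. Apply this to $g(y)=e^{i\xi y}(\sin^2y+\sin^2\pi y)/y^2$ for all real $\xi$. Lévy's continuity theorem then proves the claim.

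Finally,

$$\int_{y<0}e^y\,d\nu_n\le\sqrt n\,j\,r_j^\downarrow\le\int_{y\le0}e^y\,d\nu_n .$$

Both integrals tend to $\phi_v(u)$, because (3) controls their tails. ∎

**Proposition 6.** *Put $\Delta_n(r)=\sum_jp_j^\downarrow\ln(p_j^\downarrow/r_j^\downarrow)$, and let $r\to\omega$ with $H(r)=H(p)$. In the three cases of Theorem 1, respectively,*

$$\text{(a)}\ \ \Delta_n(r)\to D_0+\kappa(a),\qquad\text{(b)}\ \ D_0-o(1)\le\Delta_n(r)\le K,\qquad\text{(c)}\ \ \Delta_n(r)=\tfrac12\ln n+O(1).$$

*Proof.* Let $J$ have distribution $p^\downarrow$. Then $-\ln p_J^\downarrow$ is distributed as a sum of $n$ independent surprisals. Also $Jp_J^\downarrow\le1$, and

$$\Pr[Jp_J^\downarrow\le e^{-y}]\le\sum_{j\le d^n}\frac{e^{-y}}j\le e^{-y}(1+n\ln d).$$

So $\ln J$ and $-\ln p^\downarrow_J$ differ by $O(\ln n)$ in $L^4$. It follows that $u_J\to\sigma G$ in distribution, with bounded fourth moments. Now write

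$$\Delta_n(r)=\mathbb E\ln\big(\sqrt nJp_J^\downarrow\big)-\mathbb E\ln\big(\sqrt nJr_J^\downarrow\big).$$

By Lemma 4, the second integrand is uniformly integrable, and so is the first if $\sigma>0$.

This proves the upper bound in (b). If $J$ is instead drawn from $r^\downarrow$, the same argument gives $u_J\to\tau G$. Data processing and weak lower semicontinuity of relative entropy then give the lower bound in (b).

In case (c), $J$ is uniform on some set $\{1,\dots,M\}$. Thus $\mathbb E\ln(Jp_J^\downarrow)=M^{-1}\ln(M!/M^M)\in[-1,0]$, which proves (c).

In case (a), the second term tends to $\mathbb E\ln\phi_\tau(\sigma G)$ by Lemma 5. If $a=0$, the first tends to $\mathbb E\ln\phi_\sigma(\sigma G)$, and the difference is $D_0$.

Suppose $a>0$. The lattice local limit theorem gives $\sqrt n\Pr[S_p=s]\to a\phi_\sigma(u)$ for points $s$ of the supporting lattice with $(s-nH(p))/\sqrt n\to u$. Given $-\ln p_J^\downarrow=s$, the variable $Jp_J^\downarrow$ is uniform on a grid of mesh $e^{-s}$ in $(A,A+B]$, where

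$$A=\sum_{m\ge1}e^{-ma}\Pr[S_p=s-ma],\qquad B=\Pr[S_p=s].$$

Using (3) to dominate the sum, we find that $\sqrt nJp_J^\downarrow$ converges in distribution to $a\phi_\sigma(\sigma G)\big(\xi+\frac1{e^a-1}\big)$. Here $\xi$ is uniform on $[0,1]$ and independent of $G$. The limit of the first term therefore increases by

$$\int_0^1\ln\Big(a\xi+\frac a{e^a-1}\Big)d\xi=\kappa(a).\qquad ∎$$

*Proof of Theorem 1.* For every strictly positive $r$, the rearrangement inequality gives

$$\min_{P\in\mathcal P_n}\mathbb E_PS_r=nH(p)+\Delta_n(r).\tag{4}$$

If $P$ has one-body marginals $q$, then $\mathbb E_PS_r=nH(q)+nD(q\|r)$. Choose $r\propto q^\beta$ with $H(r)=H(p)$. Then $\beta-1=O(\delta)$ and $D(q\|r)=O(\delta^2)$. Thus every sequence of feasible pairs satisfies

$$n\delta\,(1+O(\delta))\ge\Delta_n(r).\tag{5}$$

Now take a sequence of infeasible pairs. By (F) and separation, there are unit vectors $h\in\mathcal E$ with $\langle h,q\rangle<\mathbb E_P\langle h,t\rangle$ for all $P\in\mathcal P_n$. Pass to a subsequence with $h\to h_\infty$. By (T), $\langle h_\infty,u\rangle\ge0$ whenever $\ell_\omega(u)>0$. So $\langle h_\infty,\cdot\rangle$ is a positive multiple of $\ell_\omega$, which means that $\omega\propto e^{-\beta_\infty h_\infty}$ for some $\beta_\infty>0$.

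The implicit function theorem gives $\beta\to\beta_\infty$ such that $r\propto e^{-\beta h}$ has $H(r)=H(p)$. Then $r\to\omega$, and the separation inequality together with (4) gives

$$n\delta\le n\delta+nD(q\|r)<\Delta_n(r).\tag{6}$$

Apply Proposition 6. Inequality (5) at $n=N_1$ gives the lower bounds in (a) and (b). In (c) it first gives $N_1\ge1/\delta$, and then $\delta N_1\ge(\frac12-o(1))\ln(1/\delta)$. For any $\epsilon>0$, inequality (6) shows that

$$\Big\lceil\frac{D_0+\kappa(a)+\epsilon}{\delta}\Big\rceil,\qquad\Big\lceil\frac{K+1}{\delta}\Big\rceil,\qquad\Big\lceil\frac{1+\epsilon}{2\delta}\ln\frac1\delta\Big\rceil$$

are eventually feasible in cases (a), (b) and (c), respectively. ∎

### 4.3 Steering the type

From now on $\sigma>0$. Draw $X$ from $p^{\otimes n}$ and put

$$Z=\frac{S_p(X)-nH(q)}{\sqrt n}.$$

Then $\mathbb EZ=-\sqrt n\,\delta$. If $\sqrt n\,\delta\to\mu$, then $Z\to\sigma G-\mu$ in distribution and in all moments.

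The next lemma realizes any bounded upward displacement of $Z$ by a doubly stochastic map. Its second estimate has no logarithmic loss, which is needed for $N_2=O(1/\delta)$.

**Lemma 7.** *Let $\sqrt n\,\delta$ be bounded. Fix $v\in\mathcal E_0$, $R>0$ and $\epsilon\in(0,1]$. Let $Y$ be a function of $X$, possibly depending on $(n,q)$, with $Z\le Y\le Z+R$. Then there is a random string, coupled to $X$ and with law in $\mathcal P_n$, whose normalized type $W$ satisfies*

$$\limsup\|W-Yb-v\|_{L^m}\le\epsilon\quad\text{for all }1\le m<\infty,\qquad \mathbb E|\ell(W)-Y|=O(n^{-1/2}).$$

*Proof.* Call $x$ *good* if $p^{\otimes n}(x)>0$ and $|Z|\le n^{1/8}$. With a constant $A$ to be chosen, set

$$c(x)=v+\Big(Y+\frac{A(1+Z^2)}{\sqrt n}-\ell(v)\Big)\frac b{\ell(b)},\qquad\text{so that}\qquad \ell(c(x))=Y+\frac{A(1+Z^2)}{\sqrt n}.$$

Put $L=\sum_i|\ln q_i|$. Call a type $t=q+w/\sqrt n$ *admissible* for a good $x$ if

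$$|w-c(x)|\le\epsilon\quad\text{and}\quad|\ell(w-c(x))|\le L/\sqrt n .$$

Below, the constants $K$ do not depend on $A$, although the threshold for $n$ does.

There are at least $n^{(d-2)/2}/K$ admissible types. To see this, choose that many $3\sqrt{d/n}$-separated points in the disc of radius $\epsilon/2$ around $c(x)$ in $c(x)+\ker\ell$. Round each point to a type, changing every coordinate of $w$ by at most $1/\sqrt n$. The resulting types are distinct and admissible.

An admissible type has $|w|\le K(1+|Z|)$. Since $nD(t\|q)\le|w|^2/\min_iq_i$, for large $A$ we get

$$nH(t)=nH(q)+\sqrt n\,\ell(w)-nD(t\|q)\ge S_p(x)+(A-K)(1+Z^2)\ge S_p(x)+A/2.\tag{7}$$

Send each good $x$ to a uniformly random admissible type, and then to a uniformly random string of that type. By Stirling's formula, a type class has at least $n^{-(d-1)/2}e^{nH(t)}/K$ elements. So each transition probability into a given string of type $t$ is at most $K\sqrt n\,e^{-nH(t)}$. By (7) and Lemma 4, at most $Ke^{nH(t)-A/2}/\sqrt n$ good inputs can reach that string. For large $A$, all row sums of this partial transition matrix are therefore at most $1$.

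The total deficit of the rows equals the number of unused columns. Filling each unused column in proportion to the row deficits makes the matrix doubly stochastic. Hence the output law lies in $\mathcal P_n$.

By Hoeffding's inequality, $X$ fails to be good with probability $O(e^{-n^{1/4}/K})$. This event is negligible, since $W$ and $Y$ are $O(\sqrt n)$. For good $X$, using $\ell\to\ell_\omega$, we have

$$|W-Yb-v|\le\epsilon+o(1)(1+Z^2),\qquad|\ell(W)-Y|\le\frac{A(1+Z^2)+L}{\sqrt n}.$$

All moments of $Z$ are bounded, so the lemma follows. ∎

### 4.4 Proof of Theorem 2

Finiteness of $\mu_k$ follows from Theorem 3, which is proved independently in the appendix.

For a polynomial $f$ of degree at most $k$, the function $f^*$ is either identically $-\infty$, or continuous, non-decreasing and $O(1+|z|^k)$. In the second case it is non-constant whenever $f$ is. Consequently, (1) holds *strictly* for non-constant $f$ when $\mu>\mu_k$.

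**Lower bound.** Take feasible pairs with $\sqrt n\,\delta\to\mu<\infty$, and let $P$ be as in (F). The set $\{S_q\le s\}$ has at most $e^s$ elements. By majorization, its $P$-probability is at most the $p^{\otimes n}$-probability of some set of the same size. That probability is at most $\Pr[S_p(X)\le s+n^{1/4}]+e^{-n^{1/4}}$. Hence, for all $y$,

$$P[\ell(W)\le y]\le\Pr[Z-n^{-1/4}\le y]+e^{-n^{1/4}}.$$

Both random variables are $O(\sqrt n)$. For $f$ with finite $f^*$, integrating against $df^*$ over this range gives

$$\mathbb E_{q^{\otimes n}}f(\ell(W))=\mathbb E_Pf(\ell(W))\ge\mathbb E_Pf^*(\ell(W))\ge\mathbb Ef^*(Z-n^{-1/4})-O\big(n^{k/2}e^{-n^{1/4}}\big).$$

In the limit this is (1). Thus $\mu\ge\mu_k$, and $\liminf\delta^2N_k\ge\mu_k^2$.

**Upper bound.** Suppose that there are infeasible pairs with $\sqrt n\,\delta\to\mu\in(\mu_k,\infty)$. By (F) and separation, there are polynomials $F_n$ on $\mathcal E$ of degree at most $k$, with zero constant term and unit coefficient norm, such that

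$$\mathbb E_PF_n(W)\ge\mathbb E_{q^{\otimes n}}F_n(W)\quad\text{for all }P\in\mathcal P_n .$$

Pass to a subsequence on which $F_n$ converges to a polynomial $F$, which is necessarily non-constant. Let $Y$ be as in Lemma 7 and let $Y_\infty$ be a subsequential limit in distribution. Applying the lemma and (2), and then letting $\epsilon\to0$, gives

$$\mathbb EF(Y_\infty b+v)\ge\mathbb Ef(\tau G)\quad\text{for all }v\in\mathcal E_0,\qquad\text{where } f(y):=\mathbb EF(yb+W_0).\tag{8}$$

Suppose first that $f$ is non-constant. Then $\mathbb Ef^*(\sigma G-\mu)<\mathbb Ef(\tau G)$. By monotone convergence, this remains true for some $R$ when $f^*$ is replaced by the continuous function $f_R(z)=\min_{z\le y\le z+R}f(y)$. Let $Y$ be a minimizer of $f$ on $[Z,Z+R]$. Averaging (8) over $v$ distributed as $W_0$ yields $\mathbb Ef_R(\sigma G-\mu)\ge\mathbb Ef(\tau G)$, a contradiction.

Suppose next that $f$ is constant. Write $F(yb+v)-f=\sum_{j=0}^mc_j(v)y^j$ with $c_m\not\equiv0$. Since $\mathbb Ec_m(W_0)=0$ and $W_0$ has full support in $\mathcal E_0$, some $v$ has $c_m(v)<0$. Then $Y=Z+R$ contradicts (8) for large $R$.

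Hence $\lceil\mu^2/\delta^2\rceil$ is eventually feasible for every $\mu>\mu_k$. This proves $\delta^2N_k\to\mu_k^2$.

**Positivity.** For $f(y)=(y-c)^3=f^*(y)$, condition (1) reads

$$3\mu c^2+3(\mu^2+\sigma^2-\tau^2)c+\mu^3+3\mu\sigma^2\ge0 .$$

This must hold for all real $c$. The discriminant gives

$$\mu_3^4+6(\sigma^2+\tau^2)\mu_3^2\ge3(\sigma^2-\tau^2)^2,$$

so $\mu_k\geq\mu_3>0$ for $k\ge3$ and $\sigma\ne\tau$.

For $f(y)=(y+c)^2$ we have $f^*(z)=\max\{z+c,0\}^2$. At $\mu=0$, the two sides of (1) are $c^2+\tau^2$ and $c^2+\sigma^2-o(1)$ as $c\to+\infty$. If $\sigma>\tau$, then (1) fails for some $c$. By continuity it also fails for small $\mu>0$, so $\mu_2>0$.

**The case $k=2$, $\sigma<\tau$.** Theorem 1(b) gives $N_2\ge N_1=\Omega(1/\delta)$. Suppose that $\delta N_2\to\infty$ along some sequence. Taking $n=\min\{N_2-1,\lfloor\delta^{-3/2}\rfloor\}$ gives infeasible pairs with $n\delta\to\infty$ and $\sqrt n\,\delta\to0$.

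Let $\pi$ be the projection of $\mathcal E$ onto $\mathcal E_0$ along $b$. The pair $(\ell,\pi)$ gives linear coordinates on $\mathcal E$. By (F) and separation, there are a number $\lambda$, a linear form $g$ on $\mathcal E_0$ and a quadratic form $Q$ on $\mathcal E$, with $|\lambda|+\|g\|+\|Q\|=1$, such that

$$\mathbb E_P\Big[\lambda\frac{\ell(W)}{\sqrt n\,\delta}+g(\pi W)+Q(W)\Big]\ge\mathbb E_{q^{\otimes n}}Q(W)\quad\text{for all }P\in\mathcal P_n.\tag{9}$$

Pass to a subsequence on which $\lambda,g,Q$ converge, and use the same letters for their limits.

Apply Lemma 7 with $Y=Z+\theta\sqrt n\,\delta$, where $\theta\ge0$. Then $Y\to\sigma G$ in distribution, and

$$\frac{\mathbb E\,\ell(W)}{\sqrt n\,\delta}=\theta-1+O\Big(\frac1{n\delta}\Big).$$

Next take $u\in\mathcal E$ with $\ell_\omega(u)>0$, scaled down so that $\omega+u$ is a probability vector with entropy above $H(p)$. Mix in, with weight $c/n$ for a fixed $c\ge0$, the distribution that (T) provides for $\omega+u$. This changes $\mathbb EW$ by $O(n^{-1/2})$, so the first two terms of (9) change by $o(1)$. It changes $\mathbb EQ(W)$ by $cQ(u)+o(1)$.

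Taking the limit in (9), and then letting $\epsilon\to0$, we obtain

$$\lambda(\theta-1)+g(v)+\sigma^2Q(b)+Q(v)+cQ(u)\ \ge\ \tau^2Q(b)+\mathbb EQ(W_0).$$

Letting $c\to\infty$ shows that $Q\ge0$ on an open half-space, so $Q$ is positive semidefinite. The choice $\theta=1$, $v=0$, $c=0$ gives $(\tau^2-\sigma^2)Q(b)+\mathbb EQ(W_0)\le0$, which forces $Q=0$. Varying $\theta$ and $v$ now gives $\lambda=0$ and $g=0$. This contradicts the normalization, so $N_2=O(1/\delta)$. ∎

## References

[1] H. Wilming, *Correlations in typicality and an affirmative solution to the exact catalytic entropy conjecture*, Quantum **6**, 858 (2022), arXiv:2205.08915.

[2] W. Kumagai and M. Hayashi, *Second-order asymptotics of conversions of distributions and entangled states based on Rayleigh-normal probability distributions*, IEEE Trans. Inf. Theory **63**, 1829 (2017).

[3] C. T. Chubb, M. Tomamichel and K. Korzekwa, *Beyond the thermodynamic limit: finite-size corrections to state interconversion rates*, Quantum **2**, 108 (2018).

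[4] H. Wilming, *Entropy and reversible catalysis*, Phys. Rev. Lett. **127**, 260402 (2021), arXiv:2012.05573.

[5] P. Lipka-Bartosik and K. Korzekwa, *Finite-size catalysis in quantum resource theories*, arXiv:2405.08914.

[6] P. Boes, N. H. Y. Ng and H. Wilming, *Variance of relative surprisal as single-shot quantifier*, PRX Quantum **3**, 010325 (2022).

[7] J. Ao, A. Philip and A. Streltsov, *Entanglement entropy is not all you need: asymptotic conversion without communication*, arXiv:2612.36987.

[8] R. Alicki and M. Fannes, *Entanglement boost for extractable work from ensembles of quantum batteries*, Phys. Rev. E **87**, 042123 (2013).

[9] W. Szpankowski and S. Verdú, *Minimum expected length of fixed-to-variable lossless compression without prefix constraints*, IEEE Trans. Inf. Theory **57**, 4017 (2011).

[10] H. Tajima and M. Hayashi, *Optimal efficiency of heat engines with finite-size heat baths*, arXiv:1405.6457.

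[11] I. Benjamini, O. Gurel-Gurevich and R. Peled, *On k-wise independent distributions and Boolean functions*, arXiv:1201.3261.

[12] R. Durrett, *Probability: Theory and Examples*, Cambridge University Press, Sections 3.4–3.5.

[13] G. Szegő, *Orthogonal Polynomials*, American Mathematical Society, Sections 3.41–3.411 and Chapter VI.

[14] W. Gawronski, *On the asymptotic distribution of the zeros of Hermite, Laguerre, and Jonquière polynomials*, J. Approx. Theory **50**, 214 (1987).

## Appendix: The moment problem for large $k$

We prove Theorem 3. By scaling we may assume $\tau=1$, and by monotonicity we may assume $k=2m-2$. Put

$$\psi(t)=\sqrt{t+\tfrac12(1+e^{-2t})},\qquad\gamma=\max\Big\{1-\sigma,\ \max_{t\ge0}\,[\sigma\psi(t)-\cosh t]\Big\}\ge|1-\sigma| .$$

Since $\psi(t)^2=\cosh^2t-(\sinh t\cosh t-t)\le\cosh^2t$, the number $\gamma$ is the limit claimed in the theorem. We must show that $\mu_{2m-2}/(2\sqrt m)\to\gamma$. Write $\bar\Phi(y)=\Pr[G\ge y]$.

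Let $h_j$ be the orthonormal Hermite polynomials, so that $xh_j=\sqrt{j+1}\,h_{j+1}+\sqrt j\,h_{j-1}$. Let $x_1<\dots<x_m$ be the zeros of $h_m$, and put $\Lambda(x,y)=\sum_{j<m}h_j(x)h_j(y)$. We use two classical facts.

1. The points $x_i/\sqrt m$ lie in $(-2,2)$, and their empirical distribution converges to the semicircle law [13, 14]. In particular, $x_1,x_2\sim-2\sqrt m$ and $x_{m-1}\sim2\sqrt m$, and the largest gap between consecutive zeros is $o(\sqrt m)$.
2. The Chebyshev–Markov–Stieltjes construction [13] gives, for $1\le i<m$, polynomials $f_i^\pm$ of degree at most $2m-2$ with
$$f_i^-\le\mathbf 1_{(x_i,\infty)},\qquad f_i^+\ge\mathbf 1_{[x_{i+1},\infty)},\qquad\mathbb Ef_i^-(G)=\mathbb Ef_i^+(G).$$

On $[2\sqrt m,\infty)$ the polynomials $h_0,\dots,h_m$ are positive and non-decreasing. There the recurrence gives $h_0\le\dots\le h_m\le xh_{m-1}/\sqrt m$, and hence

$$m\,h_m(x)^2/x^2\le\Lambda(x,x)\le m\,h_m(x)^2 .$$

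We have $h_m(x)=\prod_i(x-x_i)/\sqrt{m!}$, and the semicircle average of $\ln(2\cosh t-\cdot\,)$ is $t+\frac12e^{-2t}$. It follows that

$$\frac{\sqrt{2\ln\Lambda(x,x)}}{2\sqrt m}\to\psi(t)\qquad\text{for }x=2\sqrt m\cosh t,\quad t>0.\tag{10}$$

**Lower bound.** Let $\mu$ satisfy (1). If $f\ge\mathbf 1_{[x,\infty)}$ has degree at most $2m-2$, then also $f^*\ge\mathbf 1_{[x,\infty)}$, so

$$\mathbb Ef(G)\ge\bar\Phi\Big(\frac{x+\mu}\sigma\Big).$$

First take $f=f_1^+$ and $x=x_2$. Since $\mathbb Ef_1^+(G)\le\bar\Phi(x_1)$, we get

$$\mu\ge\sigma x_1-x_2=(1-\sigma+o(1))\,2\sqrt m .$$

Next take $x=2\sqrt m\cosh t$ and $f(y)=\Lambda(x,y)^2/\Lambda(x,x)^2$. Then $f\ge\mathbf 1_{[x,\infty)}$ and $\mathbb Ef(G)=1/\Lambda(x,x)$. By (10) and $\ln\bar\Phi(y)\sim-y^2/2$,

$$\mu\ge(\sigma\psi(t)-\cosh t+o(1))\,2\sqrt m .$$

Together these bounds give $\liminf\mu_{2m-2}/(2\sqrt m)\ge\gamma$.

**Upper bound.** Fix $\epsilon>0$ and put $\mu=(\gamma+\epsilon)2\sqrt m$. For large $m$ we construct a variable $Y$ that has the same moments as $G$ up to degree $2m-2$ and satisfies

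$$\Pr[Y\ge y]\ge\bar\Phi\Big(\frac{y+\mu}\sigma\Big)\quad\text{for all }y.\tag{11}$$

This proves (1), because $\mathbb Ef(G)=\mathbb Ef(Y)\ge\mathbb Ef^*(Y)\ge\mathbb Ef^*(\sigma G-\mu)$.

The symmetric tridiagonal $m\times m$ matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{m-1}$ has eigenvalues $x_i$. Given $\xi\ge2\sqrt m$, add $\sqrt m\,h_m(\xi)/h_{m-1}(\xi)>0$ to its last diagonal entry. Let $\nu_\xi$ be the spectral measure of the resulting matrix in the first basis vector. This is a classical quasi-Gaussian quadrature, and it has three properties.

- It has Gaussian moments up to degree $2m-2$. A closed walk of at most that length from the first index notices neither the truncation nor the changed entry.
- It is supported in $[x_1,\infty)$, because the perturbation is positive semidefinite.
- It gives mass $1/\Lambda(\xi,\xi)$ to $\xi$, because $(h_j(\xi))_{j<m}$ is an eigenvector with eigenvalue $\xi$.

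Let the law of $Y$ be $\sum_{j\ge1}\nu_{\xi_j}/(j(j+1))$, where $\xi_j=2\sqrt m+j$. We check (11) in three ranges.

For $y\le x_1$, the left-hand side of (11) is $1$.

For $x_{i-1}<y\le x_i$ with $2\le i<m$, we have

$$\Pr[Y\ge y]\ge\mathbb Ef_i^-(Y)=\mathbb Ef_i^+(G)\ge\bar\Phi(x_{i+1}).$$

This suffices, since $\sigma x_{i+1}-y\le|\sigma-1|\,2\sqrt m+o(\sqrt m)\le\mu$.

For $y>x_{m-1}$, let $\xi$ be the least $\xi_j\ge y$. Then $\xi-y=o(\sqrt m)$ uniformly in $y$, and $\Pr[Y\ge y]\ge1/(\xi^2\Lambda(\xi,\xi))$. Since $\bar\Phi(z)\le e^{-z^2/2}$ for $z\ge0$, it remains to show that

$$\sigma\sqrt{2\ln\big(\xi^2\Lambda(\xi,\xi)\big)}-\xi\le(\gamma+o(1))\,2\sqrt m\quad\text{uniformly in }\xi\ge2\sqrt m .$$

We have $\Lambda(\xi,\xi)\le m(2\xi)^{2m}/m!\le m(4e\xi^2/m)^m$. So the left-hand side is negative once $\xi/\sqrt m$ exceeds a constant that depends only on $\sigma$. On the remaining bounded range of $\xi/\sqrt m$, apply (10) on an arbitrarily fine finite grid and use that $\Lambda(\xi,\xi)$ is non-decreasing in $\xi$.

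This proves (11). Since $\epsilon$ was arbitrary, $\limsup\mu_{2m-2}/(2\sqrt m)\le\gamma$. ∎
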